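# Norm-Free Online Learning with Sparse Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-free algorithms for online linear optimization adapt to the size of the loss vectors, but they must be given a norm and a regularizer that suits it. We show that for sparse losses neither is needed. For every compact convex decision set in $\mathbb{R}^d$, there is one deterministic, scale-free, any-time algorithm that matches the regret bound of the best norm and the best regularizer in hindsight, up to a factor $\sqrt{s}\,\mathrm{polylog}(d)$ on $s$-sparse losses. The same algorithm is minimax optimal for all symmetric sets of $s$-sparse losses simultaneously, up to $\sqrt{s}$ and logarithmic factors. We prove that a factor $\sqrt{s\log d}$ is necessary. The algorithm is not efficient, and we prove that it cannot be made efficient when the decision set is given by a linear optimization oracle.

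## 1. Introduction

In Online Linear Optimization (OLO), a learner picks a point $w_t$ from a convex set $K$ in each round, sees a loss vector $\ell_t$, and pays $\langle \ell_t,w_t\rangle$. Its regret is its total loss minus that of the best fixed point of $K$.

Orabona and Pál [1] set out to design algorithms that assume nothing about the loss vectors. Given a norm $\|\cdot\|$ and a non-negative, lower semi-continuous, $1$-strongly convex function $f$ on a bounded set $K$, their algorithm SOLO FTRL guarantees [1, Corollary 1]

$$
\mathrm{Regret}_T\le 13.3\sqrt{\sup_{v\in K}f(v)\sum_{t=1}^T\|\ell_t\|_*^2}. \tag{1}
$$

No bound on the losses is needed. One assumption remains, however. The norm is a guess about the *shape* of the set of losses, and a wrong guess can cost a factor polynomial in the dimension. Even for the right norm, one must find a good $f$, which [1] poses as an open problem.

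We ask for an algorithm that is **norm-free**: it should satisfy (1), up to a small factor, for every norm and every $f$ at once. For instance, the losses might lie on an unknown set of coordinates on which $K$ is simple, or have unknown per-coordinate scales. A norm-free algorithm exploits any such structure without being told what to look for.

We show that the price of this adaptivity is governed by the sparsity of the losses. The dimension enters only logarithmically. Sparse losses arise in linear models with categorical features, in matrix completion, and in learning any class of functions on a finite domain.

| Algorithm | Decision set | Competes with | Factor lost |
|---|---|---|---|
| SOLO FTRL [1] | any | one given norm and regularizer | $O(1)$ |
| Diagonal AdaGrad [4, 5] | box | diagonal quadratic regularizers | $O(1)$ |
| ZigZag [9] (supervised protocol) | norm ball | all norms and regularizers | UMD constant |
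| Gradient descent in John position | any | all norms and regularizers | $O(\sqrt d)$ |
| **This paper** | any | all norms and regularizers | $\sqrt s\,\mathrm{polylog}(d)$ |

*Table 1: Adaptivity to the norm, for bounded decision sets and $s$-sparse losses.*

### 1.1 Previous results

For a known norm, some regularizer is nearly optimal [2]. Gatmiry, Schneider and Jegelka [3] compute one that is optimal up to a constant, for symmetric sets, in time exponential in $d$.

AdaGrad [4, 5] competes with families of quadratic regularizers on special decision sets. Model selection methods [6, 7] compete with a list of norms fixed in advance. For sparse losses, Gupta, Moondra and Singh [8] run Hedge over a finite list of block-norm regularizers. The cost of these methods grows with the list, so they do not cover all norms on a general set.

The closest work is ZigZag, by Foster, Rakhlin and Sridharan [9]. In supervised learning, it bounds the regret by the empirical Rademacher complexity times the UMD constant of the norm defined by $K$, plus a lower-order term. This benchmark is stronger than ours. But the UMD constant ignores sparsity and can be polynomial in $d$ [10]. For general $K$, we know of no published factor better than the $O(\sqrt d)$ given by John's theorem, even for $1$-sparse losses.

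Our proof uses three known ideas:

- The reduction to a Bayesian problem, analyzed through mutual information, follows [14, 15].
- The decomposition into scales is a form of sequential chaining [11].
- Counting shattered sets is due to Pajor [12]. Alon, Hanneke, Holzman and Moran [13] used this count as a potential for partial concept classes. Their argument already gives a mistake bound on an unknown subdomain for binary prediction, when the instance is seen before predicting.

In OLO, the learner must commit to a point of $K$ before seeing the direction of the loss. It also never learns the size of the loss in the unknown norm. The main new ingredient, the symmetric tests of Section 4.2, handles both difficulties.

### 1.2 Overview of the Results

Let $s_t$ be the number of non-zero coordinates of $\ell_t$. In Sections 3 and 4 we give an algorithm that knows only $K$ and has regret

$$
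O\left(\sqrt{\ln (2d)}\;\ln^2(2\min\{d,T\})\;\inf_{\|\cdot\|,\,f}\sqrt{\sup_{v\in K}f(v)\sum_{t=1}^T s_t\|\ell_t\|_*^2}\right).
$$

The result holds more generally for sparsity in any finite dictionary. It implies that the algorithm is close to minimax optimal for every symmetric set of sparse losses and every horizon.

Section 5 contains two lower bounds. First, any algorithm loses a factor $\Omega(\sqrt{s\ln d})$ on some decision set, even against quadratic regularizers. This matches the upper bound up to $\ln^2T$. Second, any algorithm making at most $\exp(d^{2/9})$ calls to a linear optimization oracle loses a factor $\Omega(d^{1/18})$, even for $1$-sparse losses and a known norm.

## 2. Notation and Preliminaries

Let $V$ be a real vector space of dimension $d$, with dual $V^*$. The decision set $K\subseteq V$ is compact, convex, and has more than one point. The regret is

$$
\mathrm{Regret}_T=\max_{u\in K}\sum_{t=1}^T\langle\ell_t,w_t-u\rangle .
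$$

After a translation we may assume $0\in K$. The *width* of $\ell\in V^*$ is the seminorm $\nu(\ell)=\max_{u,v\in K}\langle\ell,u-v\rangle$. Thus $|\langle\ell,u\rangle|\le\nu(\ell)$ for all $u\in K$.

A *dictionary* is a set of $N\ge d$ vectors spanning $V^*$, for example the standard basis. For each $\ell$, fix a smallest subset $S(\ell)$ of the dictionary whose span contains $\ell$. The *sparsity* of $\ell_t$ is $s_t=|S(\ell_t)|$.

The symbols $\epsilon_i$ denote independent uniform signs. The notation $O(\cdot)$ hides absolute constants only.

### 2.1 The Rademacher Constant of a Norm

For a norm $\|\cdot\|$ on $V$, let $\tau=\tau(\|\cdot\|)$ be the least number such that all finite sequences $x_i\in V^*$ satisfy

$$
\mathbf E\max_{u\in K}\Big\langle\sum_i\epsilon_ix_i,u\Big\rangle\le\tau\sqrt{\sum_i\|x_i\|_*^2}. \tag{2}
$$

The left side equals $\frac12\mathbf E\,\nu(\sum_i\epsilon_ix_i)$. The constant $\tau$ is positive and finite, and the product $\tau\|\cdot\|_*$ is unchanged when the norm is rescaled.

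**Proposition 1 (Properties of $\tau$).** *For every $\ell$ we have $\nu(\ell)\le2\tau\|\ell\|_*$. If some algorithm guarantees $\mathrm{Regret}_T\le c\sqrt{\sum_t\|\ell_t\|_*^2}$ on all sequences, then $\tau\le c$.*

*Proof.* The first claim is (2) for one vector. For the second, run the algorithm on $\ell_i=-\epsilon_ix_i$. Its expected loss is zero, so its expected regret is the left side of (2). ∎

### 2.2 Covariance and Information

We write $H$ for entropy and $I$ for mutual information, both in nats. The next lemma is a standard change-of-measure bound. It is proved in Appendix A.

**Lemma 1 (Covariance Bound).** *For $t=1,\dots,T$, let $X_t\in V^*$, $Y_t\in V$ and $F_t$ be random variables taking finitely many values, with $\mathbf E[Y_t\mid F_t]=0$. Given $F_t$, let $Y_t'$ be a copy of $Y_t$ that is independent of $X_t$. Then*

$$
\sum_t\mathbf E\langle X_t,Y_t\rangle\le\sqrt{2\sum_tI(X_t;Y_t\mid F_t)}\;\sqrt{\sum_t\mathbf E\big[\langle X_t,Y_t\rangle^2+\langle X_t,Y_t'\rangle^2\big]} .
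$$

## 3. A Norm-Free Algorithm

**Theorem 1 (Norm-Free Regret).** *For every decision set and dictionary, there is a deterministic scale-free algorithm such that, for every $T$, every loss sequence, and every norm $\|\cdot\|$,*

$$
\mathrm{Regret}_T\le O\Big(\sqrt{\ln (2N)}\,\ln^2(2\min\{d,T\})\Big)\cdot\tau(\|\cdot\|)\sqrt{\sum_{t=1}^Ts_t\|\ell_t\|_*^2}.
$$

By Proposition 1, $\tau$ can be replaced by the constant in the regret bound of any algorithm designed for that norm. Applying this to (1) gives the first corollary.

**Corollary 1 (Best Regularizer in Hindsight).** *For every norm, and every non-negative lower semi-continuous $f:K\to\mathbb R$ that is $1$-strongly convex with respect to it, the same algorithm satisfies*

$$
\mathrm{Regret}_T\le O\Big(\sqrt{\ln (2N)}\,\ln^2(2\min\{d,T\})\Big)\sqrt{\sup_{v\in K}f(v)\sum_{t=1}^Ts_t\|\ell_t\|_*^2}.
$$

For a bounded set $\mathcal L=-\mathcal L\subseteq V^*$, let $\mathrm{Val}_T(\mathcal L)$ be the minimax regret over $T$ rounds when the learner knows that all losses lie in $\mathcal L$. The second corollary is proved in Appendix B.

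**Corollary 2 (Simultaneous Minimax Optimality).** *If $\ell_1,\dots,\ell_T$ are $s$-sparse, then for every such $\mathcal L$ containing them, the same algorithm satisfies*

$$
\mathrm{Regret}_T\le O\Big(\sqrt{s\ln(2N)}\,\ln^{5/2}(2T)\Big)\,\mathrm{Val}_T(\mathcal L).
$$

As an example, let $K$ be any compact convex class of real functions on $b$-bit inputs. A loss that depends on the value at one input has a $1$-sparse gradient, and $N=2^b$. The algorithm is therefore within $O(\sqrt b\,\ln^{5/2}(2T))$ of the minimax linear regret of the class restricted to the inputs that actually occur.

### 3.1 Proof of the Regret Bound

Define

$$
B(\ell_1,\dots,\ell_T)=\inf_{\|\cdot\|}\,2\tau(\|\cdot\|)\sqrt{\sum_{t=1}^Ts_t\|\ell_t\|_*^2}.
$$

This quantity is positively homogeneous and does not increase when rounds are deleted. By Proposition 1, it is at least $\nu(\ell_t)$ for every $t$.

The main work is the following lemma, proved in Section 4.

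**Lemma 2 (Regret of the Posterior Mean).** *Let $J\ge1$ be an integer with $\min\{d,T\}\le2^J$. Let $(\ell_1,\dots,\ell_T)$ be a random sequence with finitely many possible values, each satisfying $B\le1/4$. Let $u\in K$ be a function of the sequence. Then*

$$
\mathbf E\sum_{t=1}^T\big\langle\ell_t,\ \mathbf E[u\mid\ell_1,\dots,\ell_{t-1}]-u\big\rangle\le C_J:=CJ^2\sqrt{J+\ln N},
$$

*where $C\ge1$ is an absolute constant.*

**Lemma 3 (Known Budget).** *For each $J\ge1$, there is a deterministic algorithm $A_J$ with regret at most $C_J$ on every sequence with $B\le1/4$ and $\min\{d,T\}\le2^J$.*

*Proof.* A deterministic algorithm is a map from finite loss sequences to $K$. These maps form a convex set that is compact in the product topology. The regret on a fixed sequence is a continuous affine function of the map. By compactness, it suffices to find an algorithm for any finite family of admissible sequences.

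Pad the sequences with zeros to the length of the longest. This preserves admissibility and regret. Given a distribution on the family, let $u$ be a best point in hindsight and play its posterior mean, which lies in $K$. By Lemma 2, the expected regret is at most $C_J$. The minimax theorem now gives one algorithm with regret at most $C_J$ on the whole family. ∎

**Algorithm 1 (Norm-free learner).** Write $B_t=B(\ell_1,\dots,\ell_t)$.

1. Play $0$ up to and including the first round $t_0$ with $B_{t_0}>0$.
2. After each round $t\ge t_0$, let $b_t$ be the least number $2^iB_{t_0}\ge B_t$ with $i\ge0$ an integer. Let $J_t$ be the least of $1,2,4,\dots$ with $2^{J_t}\ge\min\{d,t\}$.
3. If $t=t_0$ or the pair $(b_t,J_t)$ has changed, start a fresh copy of $A_{J_t}$. Follow it from round $t+1$ on, feeding it the losses divided by $4b_t$.

*Proof of Theorem 1.* Rescaling the losses rescales $b_t$ by the same factor, so the algorithm is scale-free.

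Fix $u\in K$. Rounds before $t_0$ have width zero and contribute no regret. Consider a value $(b,J)$ taken by the pair. The round in which it is first taken contributes at most $\nu(\ell_t)\le b$. The later rounds in which it stays unchanged form, after division by $4b$, an admissible sequence for $A_J$. They contribute at most $4bC_J$.

The product $bC_J$ at least doubles with each change of the pair. Hence the regret is at most $10\,b_TC_{J_T}$. To finish, use $b_T\le2B_T$, $J_T=O(\ln(2\min\{d,T\}))$ and $d\le N$. ∎

## 4. Regret of the Posterior Mean

This section proves Lemma 2. We introduce a sequence of imaginary learners that receive more and more hints. The learner of level $j$ gets the outcomes of about $4^j$ tests and has total squared error about $4^{-j}$. By Lemma 1, the difference in regret between consecutive levels is about the square root of the product of these two numbers.

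Call each possible value $\omega$ of the sequence a *world*. For each world, fix a norm with $\tau=1/2$ and $\sum_ts_t\|\ell_t\|_*^2\le1/4$. Different worlds may have different norms. By Proposition 1, each of them satisfies $\nu\le\|\cdot\|_*$. Put

$$
\gamma=2^{-J-2},\qquad\Lambda=J+\ln N .
$$

Let $k_t$ be the least $k\in\{0,\dots,J\}$ with $2^k\nu(\ell_t)\ge\sqrt{s_t}\|\ell_t\|_*$, or $k_t=J$ if there is none. Set $r_t=2^{k_t}\nu(\ell_t)$. Then $r_t\le2\sqrt{s_t}\|\ell_t\|_*$, so

$$
\nu(\ell_t)\le r_t\le2^J\nu(\ell_t),\qquad\sum_tr_t^2\le1. \tag{3}
$$

When $r_t>0$, set $x_t=\ell_t/r_t$. Since $\nu(x_t)=2^{-k_t}$, we have

$$
\nu(x_t)\le1,\qquad\text{and}\qquad\nu(x_t)>2^{-J}\ \Longrightarrow\ \|x_t\|_*\le s_t^{-1/2}. \tag{4}
$$

All of these quantities are functions of the world.

### 4.1 Counting Shattered Sets

For each non-empty subset $S$ of the dictionary, fix a $\gamma$-net $\mathcal N_S$, with respect to $\nu$, of $\{x\in\operatorname{span}S:\nu(x)\le1\}$. By the volume bound, we can take $|\mathcal N_S|\le(3/\gamma)^{|S|}$.

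A *query* is a triple $z=(S,\hat x,\theta)$ with $\hat x\in\mathcal N_S$ and $\theta\in\gamma\mathbb Z\cap[-2,2]$. Its *size* is $|S|$. Fix a margin $\lambda\in[2^{-J},1]$.

- A world *accepts* $z$ if $\langle\hat x,u\rangle\le\theta$ and there is an $x$ with $\nu(x-\hat x)\le\gamma$ and $\|x\|_*\le|S|^{-1/2}$, in the norm of that world.
- A world *rejects* $z$ if $\langle\hat x,u\rangle\ge\theta+\lambda$.

A world may do neither, but it cannot do both. A set $W$ of worlds *shatters* a set of queries if every pattern of acceptances and rejections on them is realized by some world of $W$. Let $\mathrm{sh}(W)$ be the number of sets shattered by $W$. A non-empty $W$ shatters the empty set.

**Lemma 4 (Shattered Sets).** *Let $W$ be a non-empty set of worlds.*

1. *If $W^+$ and $W^-$ are the worlds of $W$ that accept and reject a query $z$, then $\mathrm{sh}(W^+)+\mathrm{sh}(W^-)\le\mathrm{sh}(W)$.*
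2. $\ln\mathrm{sh}(W)=O(\Lambda/\lambda^2)$.

*Proof.* Part 1 is the argument of [12, 13]. A set shattered by $W^+$ or by $W^-$ is shattered by $W$ and does not contain $z$. If it is shattered by both, then $W$ also shatters its union with $z$.

For part 2, let $\{(S_i,\hat x_i,\theta_i)\}$ be shattered and write $n_i=|S_i|$. Some world accepts all of these queries. This gives a *single* norm with $\tau=1/2$, and vectors $x^{(i)}$ with $\nu(x^{(i)}-\hat x_i)\le\gamma$ and $\|x^{(i)}\|_*\le n_i^{-1/2}$. By shattering, for every choice of signs $\epsilon_i$ there is a $v\in K$ such that, for all $i$,

$$
\epsilon_i\big(\langle x^{(i)},v\rangle-\theta_i-\lambda/2\big)\ge\lambda/2-\gamma\ge\lambda/4 .
$$

Multiply by $n_i$, sum over $i$, and average over the signs. By (2),

$$
\frac\lambda4\sum_in_i\le\mathbf E\max_{v\in K}\Big\langle\sum_i\epsilon_in_ix^{(i)},v\Big\rangle\le\frac12\sqrt{\sum_in_i}.
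$$

So every shattered set has total size at most $m=4/\lambda^2$.

There are at most $M^n$ queries of size $n$, where $M=15N/\gamma^2$. Therefore the number of sets of total size at most $m$ is at most

$$
(2M)^m\prod_z\big(1+(2M)^{-\mathrm{size}(z)}\big)\le(2M)^m\exp\Big(\sum_{n\ge1}2^{-n}\Big)=e\,(2M)^m .
$$

Since $\ln(2M)=O(\Lambda)$, part 2 follows. ∎

### 4.2 Hints

After each loss $\ell_t$, we generate one hint for each level $j=1,\dots,J$. For $0\le j\le J$, let $F^j_t$ consist of the losses and the hints of levels at most $j$ from rounds $1,\dots,t$. In particular, $F^0_t$ contains only losses.

Let $\omega$ be the true world. The hint of level $j$ in round $t$ is generated as follows, with fresh randomness.

1. Draw a world $\omega'$ from the conditional law of $\omega$ given $F^j_{t-1}$, and draw a uniform sign $\epsilon$.
2. Let $(\alpha,\beta)=(\omega,\omega')$ if $\epsilon=+1$, and $(\alpha,\beta)=(\omega',\omega)$ otherwise.
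3. With probability $p_t(\alpha)=\min\{1,4^jr_t(\alpha)^2\}$, perform a *test*. Its outcome is $o=(k_t(\alpha),y,y')$, where $y$ and $y'$ are $\langle x_t(\alpha),u(\alpha)\rangle$ and $\langle x_t(\alpha),u(\beta)\rangle$, rounded to nearest multiples of $\gamma$. If there is no test, set $o=\emptyset$.
4. The hint is $(\omega',\epsilon,o)$.

Given $F^j_{t-1}$, the worlds $\omega$ and $\omega'$ are independent and identically distributed. Hence

$$
\text{given }F^j_{t-1}\text{, the sign }\epsilon\text{ is independent of }(\alpha,\beta,o), \tag{5}
$$

and $(\alpha,\beta)$ has the same law as $(\omega,\omega')$. By (3), the expected number of tests of level $j$ is at most $4^j$. Note also that $\ell_t(\alpha)$ is determined by $\ell_t$, $\omega'$ and $\epsilon$.

For $0\le j\le J$, define

$$
\ell^j_t=\ell_t\,\mathbf 1[r_t\le2^{-j}],\qquad m^j_t=\mathbf E[u\mid F^j_{t-1}].
$$

Let $u^j_t$ be an independent draw from the law of $u$ given $F^j_{t-1}$. The *error of level $j$* is

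$$
E_j=\mathbf E\sum_t\langle\ell^j_t,u-u^j_t\rangle^2=\mathbf E\sum_t\langle\ell^j_t,u-m^j_t\rangle^2+\mathbf E\sum_t\langle\ell^j_t,u^j_t-m^j_t\rangle^2 . \tag{6}
$$

The second equality holds because $u^j_t$ has mean $m^j_t$ given $\omega$ and $F^j_{t-1}$.

**Lemma 5 (Error).** *For $0\le j\le J$, we have $E_j=O(4^{-j}J\Lambda)$.*

*Proof.* By (3), $E_0\le1$. Let $j\ge1$ and fix $\lambda\in[2^{-J},1]$, so that $\lambda\ge4\gamma$. We first bound the number of tests of level $j$ with $|y-y'|\ge2\lambda$.

Each such test defines a query. Let $\sigma$ be the sign of $y'-y$, and put $x=\sigma x_t(\alpha)$ and $S=S(\ell_t(\alpha))$. Let $\hat x\in\mathcal N_S$ be a net point for $x$, chosen by a fixed rule, and let $\theta=\sigma y+2\gamma$. Then

$$
\langle\hat x,u(\alpha)\rangle\le\theta,\qquad\langle\hat x,u(\beta)\rangle\ge\sigma y'-2\gamma\ge\theta+\lambda .
$$

Moreover, $\nu(x)\ge2\lambda-2\gamma>2^{-J}$. By (4), $\|x\|_*\le|S|^{-1/2}$ in the norm of $\alpha$. So $\alpha$ accepts $(S,\hat x,\theta)$ and $\beta$ rejects it. In other words, the true world accepts the query if $\epsilon=+1$ and rejects it if $\epsilon=-1$.

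Let $W_t$ be the set of worlds that respond as the true world did to all these queries up to round $t$. It contains $\omega$, and it is determined by $F^j_t$. By (5), given $F^j_{t-1}$ and the query of round $t$, each response has probability $1/2$. Part 1 of Lemma 4 and the AM–GM inequality give

$$
\tfrac12\log_2\mathrm{sh}(W_{t-1}^+)+\tfrac12\log_2\mathrm{sh}(W_{t-1}^-)\le\log_2\mathrm{sh}(W_{t-1})-1 .
$$

Each query thus lowers the non-negative quantity $\log_2\mathrm{sh}(W_t)$ by at least one in expectation. By part 2 of Lemma 4, the expected number of queries is $O(\Lambda/\lambda^2)$.

For any test, let $\Delta=|\langle x_t(\alpha),u(\alpha)-u(\beta)\rangle|\le1$. If $\Delta\ge3\lambda$, then $|y-y'|\ge2\lambda$. Also,

$$
\Delta^2\le9\cdot4^{-J}+\sum_{i=0}^J36\cdot4^{-i}\,\mathbf 1[\Delta\ge3\cdot2^{-i}].
$$

Sum this over all tests and use the bound above with $\lambda=2^{-i}$. Since there are at most $4^J$ tests in expectation, $\mathbf E\sum_{\text{tests}}\Delta^2=O(J\Lambda)$.

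On the other hand, $(\alpha,\beta)$ is distributed as $(\omega,\omega')$, and $p_t=4^jr_t^2$ whenever $r_t\le2^{-j}$. Therefore

$$
\mathbf E\sum_{\text{tests}}\Delta^2=\mathbf E\sum_{t:\,r_t>0}p_t(\omega)\langle x_t,u-u^j_t\rangle^2\ge4^jE_j .\qquad∎
$$

Next we show that the hints carry little information. The bound does not depend on $T$, on $N$, or on the sparsity.

**Lemma 6 (Information).** *For $1\le j\le J$,*

$$
\sum_tH(\ell^j_t\mid\ell_t)=O(4^jJ)\qquad\text{and}\qquad\sum_tI(\ell_t;F^j_{t-1}\mid F^{j-1}_{t-1})=O(4^jJ).
$$

*Proof.* For a loss $\ell$, let $q(\ell)=\nu(\ell)^2/2$. By (3), $q\le1/2$ on all losses that occur, so $-\ln(1-q)\le2q$.

Given $\ell_t$, the vector $\ell^j_t$ is determined by $\chi_t=\mathbf 1[r_t>2^{-j}]$. Entropy is at most cross-entropy, so

$$
H(\chi_t\mid\ell_t)\le\mathbf E\Big[\chi_t\ln\frac1{q(\ell_t)}+2q(\ell_t)\Big].
$$

By (3), $\chi_t=1$ implies $\nu(\ell_t)>4^{-J}$. Also $\sum_t\chi_t\le4^j$ and $\sum_t2q(\ell_t)\le1$. This proves the first claim.

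For the second claim, let $P_t$ consist of $\ell_t$ and the hints of levels below $j$ in round $t$. Let $Q_t$ be the hint of level $j$ in round $t$. Given $\omega$ and $P_{<t}$, the variable $P_t$ is independent of $Q_{<t}$. Expanding $I(P_t;\omega,Q_{<t}\mid P_{<t})$ in two ways gives

$$
I(P_t;Q_{<t}\mid P_{<t})=I(\omega;P_t\mid P_{<t})-I(\omega;P_t\mid P_{<t},Q_{<t}).
$$

Sum over $t$ and apply the chain rule:

$$
\begin{aligned}
\sum_tI(P_t;Q_{<t}\mid P_{<t})&=I(\omega;P_{\le T})-I(\omega;P_{\le T},Q_{\le T})+\sum_tI(\omega;Q_t\mid P_{\le t},Q_{<t})\\
&\le\sum_tI(\omega;Q_t\mid P_{\le t},Q_{<t}).
\end{aligned}
$$

The left side is at least the sum in the second claim. It remains to bound the right side.

Given $(P_{\le t},Q_{<t})$, the pair $(\omega',\epsilon)$ is independent of $\omega$. So the $t$-th term equals $I(\omega;o\mid P_{\le t},Q_{<t},\omega',\epsilon)$. This is at most the expected Kullback–Leibler divergence of the law of $o$ given $(\omega,\omega',\epsilon)$ from any reference law determined by the conditioning variables.

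Use the reference law that performs a test with probability $q=q(\ell_t(\alpha))$ and then picks one of the $e^{O(J)}$ possible outcomes uniformly. Write $p=p_t(\alpha)$. By (3), $2q\le p\le2\cdot16^Jq$. Hence the divergence is at most

$$
p\ln\frac pq+O(J)\,p+2q=O(J)\,p,
$$

and it is zero if $q=0$. The expectations of $p$ sum to at most $4^j$, which proves the second claim. ∎

### 4.3 Removing the Hints

*Proof of Lemma 2.* Let $R_j=\mathbf E\sum_t\langle\ell^j_t,m^j_t-u\rangle$. Since $r_t\le1$, we have $\ell^0_t=\ell_t$, so $R_0$ is the quantity to be bounded. For $1\le j\le J$,

$$
R_{j-1}-R_j=\mathbf E\sum_t\langle\ell^{j-1}_t-\ell^j_t,\;m^{j-1}_t-u\rangle+\mathbf E\sum_t\langle\ell^j_t,\;m^{j-1}_t-m^j_t\rangle .
$$

In the first sum, only rounds with $2^{-j}<r_t\le2^{1-j}$ contribute, and there are at most $4^j$ of them. By Cauchy–Schwarz and (6), this sum is at most $\sqrt{4^jE_{j-1}}=O(\sqrt{J\Lambda})$.

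For the second sum, apply Lemma 1 with $X_t=\ell^j_t$, $Y_t=m^{j-1}_t-m^j_t$ and $F_t=F^{j-1}_{t-1}$. By Lemma 6,

$$
\sum_tI(X_t;Y_t\mid F_t)\le\sum_t\Big(I(\ell_t;F^j_{t-1}\mid F^{j-1}_{t-1})+H(\ell^j_t\mid\ell_t)\Big)=O(4^jJ).
$$

Writing $Y_t=(m^{j-1}_t-u)+(u-m^j_t)$ and using (6) gives $\sum_t\mathbf E\langle X_t,Y_t\rangle^2\le2E_{j-1}+2E_j$. Given $F_t$, the covariance of $m^j_t$ is at most that of $u$, by the law of total variance. So (6) also gives $\sum_t\mathbf E\langle X_t,Y_t'\rangle^2\le E_{j-1}$. With Lemma 5, the second sum is $O(J\sqrt\Lambda)$. Summing over $j$,

$$
R_0\le R_J+O(J^2\sqrt\Lambda).
$$

It remains to bound $R_J$. Each of its terms is at most $\nu(\ell^J_t)\le2^{-J}$. If $T\le2^J$, then $R_J\le1$ and we are done.

Otherwise $d\le2^J$. For each $k\ge J$, cover $K$ by at most $(3\cdot2^k)^d$ translates of $2^{-k}(K-K)$. Let $\hat u_k$ be the center of the first translate containing $u$. Set $v_J=\hat u_J$, and $v_k=\hat u_k-\hat u_{k-1}$ for $k>J$. Then $u=\sum_{k\ge J}v_k$ with uniform convergence, so

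$$
R_J=\sum_{k\ge J}\mathbf E\sum_t\langle\ell^J_t,Y_{k,t}\rangle,\qquad Y_{k,t}=\mathbf E[v_k\mid F^J_{t-1}]-v_k .
$$

Apply Lemma 1 for each $k$, with $F_t=F^J_{t-1}$. By the chain rule and Lemma 6, the information sum is at most

$$
H(v_k)+\sum_tH(\ell^J_t\mid\ell_t)=O(dk+4^JJ)=O(4^Jk).
$$

The vector $Y_{J,t}$ differs from $m^J_t-u$ by an element of $2^{1-J}(K-K)$. By (3) and (6), its second-moment sum is $O(E_J+4^{-J})$, so $k=J$ contributes $O(J\sqrt\Lambda)$.

For $k>J$, we have $Y_{k,t}\in2^{3-k}(K-K)$. By (3), the second-moment sum is $O(4^{-k})$, so the contribution is $O(2^{J-k}\sqrt k)$. These contributions add up to $O(\sqrt J)$. Hence $R_J=O(J\sqrt\Lambda)$. ∎

## 5. Lower Bounds

The first lower bound shows that the factor $\sqrt{s\ln N}$ in Corollary 1 is necessary. It holds for the standard basis, and even against quadratic regularizers. The construction is a random tree code in the spirit of [16]. Both proofs of this section are in Appendix C.

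**Theorem 2 (Price of an Unknown Norm).** *Let $d$ be large enough and let $1\le s\le d^{1/5}$. There are a polytope $K\subseteq\mathbb R^d$ and a horizon $T=O(s\ln^3d)$ with the following property. For every algorithm, possibly randomized, there are a sequence of $s$-sparse losses and a Euclidean norm such that, with $f=\frac12\|\cdot\|^2$,*

$$
\mathbf E\,\mathrm{Regret}_T\ge T\ge\Omega\big(\sqrt{s\ln d}\big)\sqrt{\sup_{v\in K}f(v)\sum_{t=1}^T\|\ell_t\|_*^2}.
$$

At this horizon, Corollary 1 and Theorem 2 differ by a factor $O(\ln^2(s\ln d))$.

Algorithm 1 comes from the minimax theorem, and we give no efficient implementation. The second lower bound shows that there is none for general sets given by an oracle. A *linear optimization oracle* takes $c\ne0$ and returns the maximizer of $\langle c,\cdot\rangle$ over $K$ with the least Euclidean norm.

**Theorem 3 (Oracle Lower Bound).** *Let $n$ be large enough, $d=n^9$ and $T=n^5$. There is a distribution over compact convex sets $K\subseteq\mathbb R^d$ and loss sequences of signed standard basis vectors such that:*

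1. *Every $K$ admits a non-negative $f$, $1$-strongly convex with respect to $\|\cdot\|_\infty$, with $\sqrt{T\sup_Kf}=O(Td^{-1/18})$.*
2. *Every randomized algorithm that accesses $K$ through at most $\exp(d^{2/9})$ oracle calls has expected regret at least $T/2$.*

Thus even for the maximum norm, a regularizer that is optimal up to logarithmic factors cannot be found and used with polynomially many oracle calls. The lower bound in [3] concerns a different task, that of verifying strong convexity. The lower bound of Hazan and Koren [18] leaves room for algorithms that are polynomial in the dimension. Our construction hides later pieces behind decreasing offsets, an idea going back to Nemirovski [17].

## 6. Conclusions

For sparse losses, the norm and the regularizer can be removed from the input of an online algorithm, as [1] removed the scale. A single algorithm matches the best choice of both in hindsight, on every compact convex set. The price is $\sqrt{s\ln d}$, up to a factor $\ln^2(2\min\{d,T\})$.

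Two questions remain. We do not know whether this last factor can be removed. Also, Theorem 3 excludes efficiency only for general oracle-given sets, so it is natural to ask which explicit decision sets admit efficient norm-free algorithms.

## Appendix A. Proofs for Preliminaries

*Proof of Lemma 1.* Fix $t$ and a value of $F_t$. Let $p$ and $q$ be the conditional laws of $(X_t,Y_t)$ and $(X_t,Y_t')$, and let $\phi(x,y)=\langle x,y\rangle$. Since $Y_t$ has conditional mean zero, $\sum\phi q=0$. Hence

$$
\sum\phi p=\sum\phi(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\le\sqrt{2\sum\phi^2(p+q)}\;\sqrt{\sum(\sqrt p-\sqrt q)^2}.
$$

By Jensen's inequality,

$$
\mathrm{KL}(p\|q)\ge-2\ln\sum\sqrt{pq}\ge2-2\sum\sqrt{pq}=\sum(\sqrt p-\sqrt q)^2 .
$$

The average of $\mathrm{KL}(p\|q)$ over $F_t$ is $I(X_t;Y_t\mid F_t)$. Cauchy–Schwarz over $F_t$ and $t$ finishes the proof. ∎

## Appendix B. Proof of Minimax Optimality

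*Proof of Corollary 2.* Consider the norm whose dual unit ball is the convex hull of $\pm\ell_1,\dots,\pm\ell_T$ and a Euclidean ball of radius $\kappa$. Then $\|\ell_t\|_*\le1$. By Theorem 1, it suffices to show that

$$
\limsup_{\kappa\to0}\ \tau\sqrt T=O\big(\sqrt{\ln(2T)}\big)\,\mathrm{Val}_T(\mathcal L).
$$

Take vectors with $\|x_i\|_*=c_i$ and $\sum_ic_i^2=T$. By convexity, to bound $\mathbf E\,\nu(\sum_i\epsilon_ix_i)$ we may assume that each $x_i/c_i$ is some $\pm\ell_t$ or lies in the small ball. Vectors of the second kind contribute at most $\kappa\sqrt T$ times the Euclidean diameter of $K$.

The remaining terms sum to $\sum_t\xi_t\ell_t$, where the $\xi_t$ are independent weighted sums of signs. Their variances $v_t$ satisfy $\sum_tv_t\le T$. Let $n_t=\lfloor v_t\rfloor+1$. Each $\xi_t/\sqrt{n_t}$ is $1$-subgaussian, so $\mathbf E\max_t|\xi_t|/\sqrt{n_t}\le\sqrt{2\ln(2T)}$. We get

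$$
\mathbf E\,\nu\Big(\sum_t\xi_t\ell_t\Big)\le\sqrt{2\ln(2T)}\;\mathbf E\,\nu\Big(\sum_t\epsilon_t\sqrt{n_t}\,\ell_t\Big)\le2\sqrt{\ln(2T)}\;\mathbf E\,\nu\Big(\sum_t\sum_{i\le n_t}\epsilon_{t,i}\ell_t\Big).
$$

The first step is the contraction principle. The second also uses Jensen's inequality and Khinchin's bound $\mathbf E|\sum_{i\le n}\epsilon_i|\ge\sqrt{n/2}$.

The last sum has at most $2T$ terms. Split it into two sums of at most $T$ terms. As in Proposition 1, playing either one with random signs shows that its expected width is at most $2\,\mathrm{Val}_T(\mathcal L)$. ∎

## Appendix C. Lower Bound Proofs

Both constructions use the same regularizer.

**Lemma 7 (Prefixes).** *Let $x_1,\dots,x_m\in\mathbb R^d$, $\sigma\in\{\pm1\}^m$ and $L=1+\lfloor\log_2m\rfloor$. Suppose a compact set $K$ is the convex hull of points $u$ for which $(\langle x_t,u\rangle)_{t\le m}$ is within Euclidean distance $\rho$ of some vector $(\sigma_1,\dots,\sigma_i,0,\dots,0)$ with $0\le i\le m$. Then there is a Euclidean norm with $\|x_t\|_*\le\sqrt2$ for all $t$, and $\|u\|^2\le\rho^2+L^2+1$ on $K$.*

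*Proof.* Each $t$ lies in at most $L$ dyadic subintervals of $\{1,\dots,m\}$, and each prefix is a disjoint union of at most $L$ of them. Let $D$ be the matrix with entries $D_{t,I}=\sigma_t\mathbf 1[t\in I]/\sqrt L$, where $I$ ranges over these intervals. Define a Euclidean seminorm by

$$
|w|^2=\min\big\{\|y\|_2^2+\|v\|_2^2:\ (\langle x_t,w\rangle)_{t\le m}=Dy+v\big\}.
$$

The rows of $D$ have length at most one, so $|\langle x_t,w\rangle|\le\sqrt2\,|w|$. Each prefix vector equals $Dy$ for some $y$ with $\|y\|_2^2\le L^2$, so $|u|^2\le\rho^2+L^2$ on $K$. Adding a small multiple of $\|w\|_2^2$ to $|w|^2$ gives the required norm. ∎

*Proof of Theorem 2.* Set

$$
q=\lfloor\sqrt d\rfloor,\qquad n=s\lfloor\log_2q\rfloor,\qquad k=\lceil\log_2d\rceil^2,\qquad T=nk .
$$

For large $d$, we have $n^2\le q$ and $Tsq\le d$. Index $Tsq$ of the coordinates by triples $(t,i,h)$ with $t\le T$, $i\le s$ and $h\le q$.

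For each $t$, each prefix $\sigma_{<t}\in\{\pm1\}^{t-1}$ and each $i\le s$, draw an independent uniform label $h_i(\sigma_{<t})\in\{1,\dots,q\}$. For $\sigma\in\{\pm1\}^T$, define

$$
x_t(\sigma)=\frac1s\sum_{i=1}^se_{t,i,h_i(\sigma_{<t})},\qquad u_\sigma=s\sum_{t=1}^T\sigma_tx_t(\sigma).
$$

Let $K$ be the convex hull of the points $u_\sigma$.

Suppose $\sigma$ and $\sigma'$ first differ at position $a$. Call $(t,i)$ a *collision* if $t>a$ and $h_i(\sigma_{<t})=h_i(\sigma'_{<t})$. Collisions occur independently, each with probability $1/q$. The probability of at least $6ks$ collisions is at most

$$
\Big(\frac{eTs}{6ksq}\Big)^{6ks}\le q^{-3ks}\le2^{-3T}.
$$

There are fewer than $4^T$ pairs, so we can fix labels for which every pair has fewer than $6ks$ collisions.

Now fix $\sigma$ and consider the vector $(\langle x_t(\sigma),u_{\sigma'}\rangle)_{t\le T}$. If $\sigma'=\sigma$, it equals $\sigma$. Otherwise it agrees with $\sigma$ before position $a$ and equals $-\sigma_a$ at position $a$. Its later entries lie in $[-1,1]$, and their absolute values sum to at most $6k$. So Lemma 7 applies with $\rho^2=6k+1$ and $L^2\le4k$. For the losses $\ell_t=-\sigma_tx_t(\sigma)$, it gives a Euclidean norm with

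$$
\sqrt{\sup_Kf\cdot\sum_t\|\ell_t\|_*^2}=O(\sqrt{kT})=O(T/\sqrt n).
$$

Finally, draw $\sigma$ uniformly. The sign $\sigma_t$ is independent of $(x_t(\sigma),w_t)$, so every algorithm has expected loss zero. The point $u_\sigma$ has loss $-T$. Hence for some $\sigma$ the expected regret is at least $T$. ∎

*Proof of Theorem 3.* Let $k=n^4$, so that $T=nk$ and $d=Tk$. Index the coordinates by pairs $(t,h)$ with $t\le T$ and $h\le k$. Draw independent uniform labels $h_t$ and signs $\sigma_t$. Put $x_t=e_{t,h_t}$ and $\ell_t=-\sigma_tx_t$.

Split the rounds into $n$ consecutive blocks $G_1,\dots,G_n$ of length $k$. With $\mathbb B$ the Euclidean unit ball, define

$$
K_j=\sum_{t\in G_1\cup\dots\cup G_{j-1}}\sigma_tx_t+\Big\{\sum_{t\in G_j}a_tx_t:|a_t|\le1\Big\}+(n-j+1)\,n\,\mathbb B,
$$

and let $K$ be the convex hull of $K_1\cup\dots\cup K_n$.

For part 1, apply Lemma 7 to $x_1,\dots,x_T$ followed by the other basis vectors, with $\sigma$ extended arbitrarily and $\rho=\sqrt k+n^2=2n^2$. The resulting norm satisfies $\|w\|_\infty\le\sqrt2\|w\|$. So $f=\|\cdot\|^2$ is $1$-strongly convex with respect to $\|\cdot\|_\infty$. For large $n$ we have $\sup_Kf\le5n^4$, and therefore $\sqrt{T\sup_Kf}=O(T/\sqrt n)$.

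For part 2, let $\mu_j(c)=\max_{u\in K_j}\langle c,u\rangle$ and $Z_j(c)=\sum_{t\in G_j}|\langle c,x_t\rangle|$. From the definition of $K_j$,

$$
\mu_j(c)-\mu_{j-1}(c)\le Z_j(c)-n\|c\|_2 . \tag{7}
$$

Fix $c\neq0$. A block has $k^2$ coordinates, each chosen with probability $1/k$, so $\mathbf EZ_j(c)\le\|c\|_2$. The terms of $Z_j(c)$ are independent, and their squared ranges sum to at most $\|c\|_2^2$. By Hoeffding's inequality,

$$
\Pr\big[Z_j(c)\ge n\|c\|_2\big]\le e^{-2(n-1)^2}. \tag{8}
$$

Consider an *ideal run*, with the same limit on the number of calls. In it, the calls made to compute a decision in block $j$ are answered using the convex hull of $K_1\cup\dots\cup K_j$. This set depends neither on the signs of block $j$ nor on any later block. So in the ideal run, $w_t$ is independent of $\sigma_t$ given $x_t$, and the calls of block $j$ are independent of all later labels.

By (8) and a union bound, every call $c$ of every block $j$ satisfies $Z_{j'}(c)<n\|c\|_2$ for all $j'>j$, except with probability at most

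$$
\delta=n\,e^{n^2-2(n-1)^2}.
$$

Outside this exceptional event, (7) gives $\mu_{j'}(c)<\mu_j(c)$ for all $j'>j$. The true oracle then returns the same answers, and the true run equals the ideal run.

In the true run, each round's loss lies in $[-n^2-1,n^2+1]$. In the ideal run, each round's loss has mean zero after clipping to this interval. So the expected total loss of the true run is at least $-2T(n^2+1)\delta$, which exceeds $-T/2$ for large $n$. The point $\sum_t\sigma_tx_t$ lies in $K_n$ and has loss $-T$. Hence the expected regret is at least $T/2$. ∎
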